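# A Short Proof of the Ergodic Convergence Rates of the Extended Golden Ratio Primal-Dual Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** The extended golden ratio primal-dual algorithm minimizes $h(x)+g(x)+f(Kx)$, where the three functions are convex and $\nabla h$ is Lipschitz continuous. For problems with a saddle point, Zhou, Chang and Yang showed that the function value residual and the feasibility violation of the averaged iterates are $\mathcal O(1/N)$ for suitable fixed step sizes, and $\mathcal O(1/N^2)$ for suitable variable step sizes when $g$ is strongly convex. We derive both theorems from one short inequality, which involves no strong convexity and is needed at a single saddle point. Earlier proofs of acceleration rework the one-step analysis with strong convexity terms. Here acceleration is a consequence of the convex inequality, because varying the step sizes creates just one error term, and the Lagrangian gap absorbs it. The argument uses only quadratic growth of this gap, so it treats strongly convex $g$ and strongly convex $h$ together. It also more than doubles the admissible range of the acceleration parameter.

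**Key words:** *structured convex optimization, primal-dual algorithm, golden ratio, ergodic convergence rate, quadratic growth*

**Mathematics Subject Classification:** *49M29, 65K10, 90C25*

## 1 Introduction

Let $K:\mathbb R^q\to\mathbb R^p$ be linear, let $f:\mathbb R^p\to(-\infty,+\infty]$ and $g:\mathbb R^q\to(-\infty,+\infty]$ be closed, proper and convex, and let $h:\mathbb R^q\to\mathbb R$ be convex with an $L$-Lipschitz gradient. We consider the problem

$$\min_{x\in\mathbb R^q}\ h(x)+g(x)+f(Kx), \tag{1.1}$$

a common model in imaging and statistical learning. Treating $Kx$ as a separate variable turns it into

$$\min_{x,w}\ \{\Phi(x,w):=h(x)+g(x)+f(w)\mid Kx-w=0\}. \tag{1.2}$$

The following assumption is in force throughout.

**Assumption 1.1.** Problem (1.2) has a saddle point, that is, a triple $(\bar x,\bar w,\bar y)$ with

$$-K^\top\bar y\in\nabla h(\bar x)+\partial g(\bar x),\qquad \bar y\in\partial f(\bar w),\qquad K\bar x=\bar w. \tag{1.3}$$

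We fix any such triple and put $\Phi^*=\Phi(\bar x,\bar w)$. The quality of a pair $(x,w)$ is measured by its function value residual $|\Phi(x,w)-\Phi^*|$ and its feasibility violation $\|Kx-w\|$.

Zhou, Chang and Yang [16] bounded both quantities for the averaged iterates of the extended golden ratio primal-dual algorithm (E-GRPDA). Their Theorem 3.6 gives the rate $\mathcal O(1/N)$ under a condition on fixed step sizes. Their Theorem 4.6 gives $\mathcal O(1/N^2)$ for a particular step size schedule when $g$ is strongly convex. The purpose of this paper is to give one short proof of both results.

### 1.1 Related algorithms and analyses

The primal-dual method of Chambolle and Pock [1] solves (1.1) with $h\equiv0$ by means of an extrapolation step, and Condat [5] and Vu [14] added the smooth term. Chang and Yang [2] replaced extrapolation by the convex combination of Malitsky's golden ratio algorithm [7]. Their method was later given a wider parameter range [3] and a linesearch [4]. E-GRPDA is its extension to $h\not\equiv0$.

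The analysis in [16] follows Sabach and Teboulle [10]. It splits the multiplier with a parameter $\mu\in(0,1)$ and tracks an augmented Lagrangian with a growing penalty along the averaged iterates. Four lemmas lead to the first theorem. Four more, stated without proof, lead to the second.

The closest later analyses are those of Soe, Tam and Vetrivel [12], Soe and Vetrivel [13] and Soe [11]. They allow adaptive step sizes and locally smooth $h$, which we do not consider, and they already dispense with the augmented Lagrangian. In [11, 13] the two residuals are bounded by proving a one-step estimate for every multiplier and then maximizing over a ball. For acceleration, [2, 4, 13, 16] all return to the proximal inequalities, strengthen them by strong convexity, and carry the extra terms through a new one-step estimate; see, for example, [13, Lemma 4.3]. Strongly convex $g$ and strongly convex $h$ are handled by two different algorithms in [13].

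Our main simplification is that this second analysis can be dropped. We prove one estimate, for convex functions and at the one multiplier $\bar y$ (Lemma 3.2). With fixed step sizes it telescopes. With variable step sizes it telescopes up to a multiple of a squared distance to $\bar x$, and a fraction of the Lagrangian gap pays for that term. Only the limiting increments of the step size parameters enter, so the detailed study of the schedule in [16] is also unnecessary.

Several ingredients are borrowed. Lemma 3.2 is a condensed form of the standard golden ratio estimate, and its device of testing the optimality condition for $x_n$ at $x_{n+1}$ comes from [7, 2]. Reading feasibility off bounded multipliers, as in Lemma 3.1, is a familiar argument; see, for example, Yu and Neely [15]. Combining steps of order $1/n$ with curvature at the solution alone is classical in stochastic approximation [9, Section 2.1]. Growth conditions have also served in place of strong convexity in proofs of linear convergence [6, 8]. What we have not seen before is the deduction of the accelerated golden ratio rate from the convex estimate.

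### 1.2 Notation and preliminaries

We write $\phi=(1+\sqrt5)/2$, so that $\psi\le1+1/\psi$ for all $\psi\in(1,\phi]$. For a closed proper convex function $F$, the proximity operator is characterized by

$$u=\operatorname{Prox}_F(x)\iff x-u\in\partial F(u).$$

The *Lagrangian gap* is the convex function

$$G(x,w):=\Phi(x,w)-\Phi^*+\langle\bar y,Kx-w\rangle .$$

Suppose that $g+h$ is $\gamma$-strongly convex, where $\gamma=0$ is allowed. By (1.3),

$$
\begin{aligned}
(g+h)(x)&\ge(g+h)(\bar x)-\langle\bar y,Kx-\bar w\rangle+\tfrac\gamma2\|x-\bar x\|^2,\\
f(w)&\ge f(\bar w)+\langle\bar y,w-\bar w\rangle .
\end{aligned}
$$

Adding these gives

$$G(x,w)\ge\tfrac\gamma2\|x-\bar x\|^2\qquad\text{for all }x,w. \tag{1.4}$$

In particular, $G\ge0$ always holds.

### 1.3 Organization

Section 2 states the algorithm. Section 3 proves the one-step estimate and the $\mathcal O(1/N)$ rate, and Section 4 deduces the $\mathcal O(1/N^2)$ rate. Section 5 concludes.

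## 2 Extended GRPDA

The following scheme contains both the basic and the accelerated method.

**Algorithm 2.1 (E-GRPDA).**

**Step 0.** Take $\psi\in(1,\phi]$, positive step sizes $\tau_n,\sigma_n$ for $n\ge1$, and $(x_0,y_0)\in\mathbb R^q\times\mathbb R^p$. Put $\alpha=1-1/\psi$ and $z_0=x_0$.

**Step 1.** For $n=1,2,\dots$, with $v_{n-1}:=K^\top y_{n-1}+\nabla h(x_{n-1})$, compute

$$
\begin{aligned}
z_n&=z_{n-1}+\alpha(x_{n-1}-z_{n-1}), &&\text{(2.1a)}\\
x_n&=\operatorname{Prox}_{\tau_ng}(z_n-\tau_nv_{n-1}), &&\text{(2.1b)}\\
w_n&=\operatorname{Prox}_{f/\sigma_n}(Kx_n+y_{n-1}/\sigma_n), &&\text{(2.1c)}\\
y_n&=y_{n-1}+\sigma_n(Kx_n-w_n). &&\text{(2.1d)}
\end{aligned}
$$

The rates concern the averages

$$(\widetilde x_N,\widetilde w_N):=\frac1{S_N}\sum_{n=1}^N\sigma_n(x_n,w_n),\qquad S_N:=\sum_{n=1}^N\sigma_n. \tag{2.2}$$

The two proximal steps say that

$$\frac{z_n-x_n}{\tau_n}-v_{n-1}\in\partial g(x_n),\qquad y_n\in\partial f(w_n). \tag{2.3}$$

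Hence $G_n:=G(x_n,w_n)$ is finite and nonnegative for every $n\ge1$.

**Remark 2.2.** Algorithms 3.2 and 4.1 of [16] are instances of this scheme, with the step sizes numbered from $0$ instead of $1$. They compute (2.2) recursively, giving the newest iterate the weight $\sigma_N/S_N$. They write the multiplier as

$$y_N=\widetilde y_N+(1-\mu)S_N(K\widetilde x_N-\widetilde w_N),\qquad \widetilde y_N=y_0+\mu\sum_{n=1}^N\sigma_n(Kx_n-w_n).$$

By (2.2), the parameter $\mu$ cancels and (2.1d) remains.

## 3 Analysis of E-GRPDA

The first lemma reduces the rates to two boundedness statements.

**Lemma 3.1.** *If $\sum_{n\ge1}\sigma_nG_n<\infty$ and $\{y_n\}$ is bounded, then there is $C>0$ such that, for all $N\ge1$,*

$$|\Phi(\widetilde x_N,\widetilde w_N)-\Phi^*|\le C/S_N\quad\text{and}\quad\|K\widetilde x_N-\widetilde w_N\|\le C/S_N .$$

*Proof.* Summing (2.1d) and applying Jensen's inequality to $G$ give, respectively,

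$$K\widetilde x_N-\widetilde w_N=\frac{y_N-y_0}{S_N},\qquad 0\le G(\widetilde x_N,\widetilde w_N)\le\frac1{S_N}\sum_{n=1}^N\sigma_nG_n. \tag{3.1}$$

It remains to note that $|\Phi(x,w)-\Phi^*|\le G(x,w)+\|\bar y\|\,\|Kx-w\|$. □

The second lemma is our only one-step estimate. Put

$$e_n:=\|z_n-\bar x\|^2,\qquad a_n:=\frac{\sigma_n}{\alpha\tau_{n+1}},\qquad B_n:=\|y_{n-1}-\bar y\|^2+L\sigma_n\|x_n-x_{n-1}\|^2 .$$

**Lemma 3.2.** *Let $n\ge1$ be an index for which*

$$\frac\psi{\tau_{n+1}}\ \ge\ \frac\psi{\tau_n}\ \ge\ \sigma_n\|K\|^2+L\Big(1+\frac{\sigma_{n+1}}{\sigma_n}\Big). \tag{3.2}$$

*Then*

$$2\sigma_nG_n\le a_n(e_{n+1}-e_{n+2})+B_n-B_{n+1}. \tag{3.3}$$

*Proof.* Write $d=x_{n+1}-z_{n+1}$, $\delta=x_{n+1}-x_n$ and $r=Kx_n-w_n$. By (2.1a), $x_n-z_n=\psi(x_n-z_{n+1})=\psi(d-\delta)$. Also $w_n-\bar w=K(x_n-\bar x)-r$. Therefore (2.3) and the convexity of $h$ yield

$$
\begin{aligned}
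g(x_{n+1})-g(\bar x)&\le\langle d/\tau_{n+1}+v_n,\ \bar x-x_{n+1}\rangle,\\
g(x_n)-g(x_{n+1})&\le\langle\psi(d-\delta)/\tau_n+v_{n-1},\ \delta\rangle,\\
h(x_n)-h(\bar x)+f(w_n)-f(\bar w)&\le\langle v_n,\ x_n-\bar x\rangle-\langle y_n,r\rangle .
\end{aligned}
$$

Sum these inequalities and add $\langle\bar y,r\rangle$ to both sides:

$$G_n\le\frac1{\tau_{n+1}}\langle d,\bar x-x_{n+1}\rangle+\langle\bar y-y_n,r\rangle+\frac\psi{\tau_n}\langle d-\delta,\delta\rangle+\langle v_{n-1}-v_n,\delta\rangle. \tag{3.4}$$

The four inner products satisfy

$$
\begin{aligned}
2\langle d,\bar x-x_{n+1}\rangle&=(e_{n+1}-e_{n+2})/\alpha-(2-\alpha)\|d\|^2,\\
2\langle\bar y-y_n,r\rangle&=\big(\|y_{n-1}-\bar y\|^2-\|y_n-\bar y\|^2\big)/\sigma_n-\sigma_n\|r\|^2,\\
2\langle d-\delta,\delta\rangle&\le\|d\|^2-\|\delta\|^2,\\
2\langle v_{n-1}-v_n,\delta\rangle&\le\sigma_n\|r\|^2+L\|x_n-x_{n-1}\|^2+(\sigma_n\|K\|^2+L)\|\delta\|^2 .
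\end{aligned}
$$

The two identities come from expanding squares, using $z_{n+2}=z_{n+1}+\alpha d$ and $y_{n-1}=y_n-\sigma_nr$. The two inequalities come from Young's inequality. In the last one we also use $\|v_n-v_{n-1}\|\le\sigma_n\|K\|\|r\|+L\|x_n-x_{n-1}\|$.

Substitute these into twice (3.4). The terms in $\|r\|^2$ cancel. The coefficient of $\|d\|^2$ is $\psi/\tau_n-(2-\alpha)/\tau_{n+1}$, which is nonpositive by (3.2) and $2-\alpha=1+1/\psi\ge\psi$. The coefficient of $\|\delta\|^2$ is at most $-L\sigma_{n+1}/\sigma_n$, again by (3.2). Multiplying by $\sigma_n$ gives (3.3). □

The rate in the convex case follows at once.

**Theorem 3.3.** *Let Assumption 1.1 hold, and run Algorithm 2.1 with $\tau_n\equiv\tau$ and $\sigma_n\equiv\sigma$, where $\tau(\sigma\|K\|^2+2L)\le\psi$. Then there is $C>0$ such that, for all $N\ge1$,*

$$|\Phi(\widetilde x_N,\widetilde w_N)-\Phi^*|\le\frac CN\quad\text{and}\quad\|K\widetilde x_N-\widetilde w_N\|\le\frac CN .$$

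*Proof.* Condition (3.2) holds for all $n$, and $a_n$ is constant. Summing (3.3) gives

$$2\sigma\sum_{n=1}^NG_n+\|y_N-\bar y\|^2\le a_1e_2+B_1\qquad(N\ge1). \tag{3.5}$$

Thus Lemma 3.1 applies, with $S_N=\sigma N$. □

The next two remarks serve only to compare this statement with [16, Theorem 3.6].

**Remark 3.4.** The hypothesis in [16] is $\tau(\sigma\|K\|^2/(1-\mu)+2L)\le\psi$ for some $\mu\in(0,1)$, which implies ours. The feasibility bound there is written as $2C/(\nu N)$ for a given $\nu>0$ with $\nu\ge2\|\bar y\|$. Replacing $C$ by $\max\{1,\nu/2\}C$ gives that form.

The bounds in [16] are also printed for the averages with index $N-1$. For $N\ge2$ this shift only changes $C$. For $N=1$ the printed statement concerns the arbitrary starting pair $(x_0,\widetilde w_0)$, and it holds for large $C$ exactly when $\Phi$ is finite at that pair.

**Remark 3.5.** Using a single multiplier costs nothing in the constant. Let $u=y_N-y_0$ and $D=e_2/(\alpha\tau)+L\|x_1-x_0\|^2$. Inserting (3.1) into (3.5) gives

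$$2\sigma N\big(\Phi(\widetilde x_N,\widetilde w_N)-\Phi^*\big)\le\sigma D-2\langle y_0,u\rangle-\|u\|^2 .$$

Add $2\nu\|u\|$ to both sides and complete the square in $\|u\|$. The result is

$$\Phi(\widetilde x_N,\widetilde w_N)-\Phi^*+\nu\|K\widetilde x_N-\widetilde w_N\|\le\frac{C_\nu}N,\qquad C_\nu:=\frac D2+\frac{(\nu+\|y_0\|)^2}{2\sigma}.$$

Since $G\ge0$ and $\nu\ge2\|\bar y\|$, we also have $\Phi(\widetilde x_N,\widetilde w_N)-\Phi^*\ge-\frac\nu2\|K\widetilde x_N-\widetilde w_N\|$. The two residuals are therefore at most $C_\nu/N$ and $2C_\nu/(\nu N)$. This is the constant in [16, (3.21)] with its factor $1/\mu$ removed.

## 4 Analysis of an accelerated E-GRPDA

We now apply Lemma 3.2, unchanged, with variable step sizes. Strong convexity enters only through the following consequence of it.

**Assumption 4.1.** There is $\gamma>0$ such that $G(x,w)\ge\frac\gamma2\|x-\bar x\|^2$ for all $x,w$.

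By (1.4), this holds if $g$, $h$ or $g+h$ is $\gamma$-strongly convex.

**Theorem 4.2.** *Let Assumptions 1.1 and 4.1 hold. Run Algorithm 2.1 with step sizes such that*

$$\sigma_{n+1}-\sigma_n\to s>0,\qquad\frac\psi{\tau_{n+1}}-\frac\psi{\tau_n}\to b,\qquad s\|K\|^2<b<\frac{(\psi-1)\gamma}2. \tag{4.1}$$

*Then there is $C>0$ such that, for all $N\ge1$,*

$$|\Phi(\widetilde x_N,\widetilde w_N)-\Phi^*|\le\frac C{N^2},\qquad\|K\widetilde x_N-\widetilde w_N\|\le\frac C{N^2},\qquad\|z_N-\bar x\|\le\frac CN. \tag{4.2}$$

*Proof.* By (4.1), $\sigma_n\sim sn$ and $\psi/\tau_n\sim bn$ with $b>s\|K\|^2$. Hence (3.2), and so (3.3), holds for all large $n$. Moreover,

$$(\psi-1)\frac{a_n-a_{n-1}}{\sigma_n}=\Big(\frac\psi{\tau_{n+1}}-\frac\psi{\tau_n}\Big)+\frac{\psi}{\tau_n\sigma_n}(\sigma_n-\sigma_{n-1})\ \longrightarrow\ 2b. \tag{4.3}$$

Since $z_{n+1}=\alpha x_n+(1-\alpha)z_n$, the convexity of $\|\cdot\|^2$ and Assumption 4.1 give

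$$\psi e_{n+1}-e_n\le(\psi-1)\|x_n-\bar x\|^2\le\frac{2(\psi-1)}\gamma G_n. \tag{4.4}$$

Choose $\theta\in(0,1)$ with $2b<\theta(\psi-1)\gamma$, and put

$$c=\frac{\theta\gamma}{\psi-1},\qquad V_n=a_{n-1}e_{n+1}+B_n+c\sigma_ne_n\ \ge0\qquad(n\ge2).$$

Adding $c\sigma_n$ times (4.4) to (3.3), we obtain for large $n$

$$V_{n+1}-V_n+2(1-\theta)\sigma_nG_n\le\big[a_n-a_{n-1}-c(\psi\sigma_n-\sigma_{n+1})\big]e_{n+1}.$$

By (4.3), the bracket divided by $\sigma_n$ tends to $2b/(\psi-1)-\theta\gamma<0$. The right-hand side is thus eventually nonpositive, so $\{V_n\}$ is bounded and $\sum_n\sigma_nG_n<\infty$.

Since $\|y_{n-1}-\bar y\|^2\le V_n$, Lemma 3.1 applies, and $S_N\sim sN^2/2$ gives the first two bounds. The third follows from $e_{n+1}\le V_n/a_{n-1}$ and $a_n\sim sbn^2/(\psi-1)$. □

It remains to check that the schedule of [16, Algorithm 4.1] satisfies (4.1). Given $\rho>0$ and $\mu\in(0,1)$, let $t_0=1$ and $t_{n+1}=\frac12+\sqrt{t_n^2+\frac14}$. In our numbering, the schedule is

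$$\sigma_n=\rho t_{n-1},\qquad\frac\psi{\tau_{n+1}}=\frac{L(\psi+1)}2+\frac{\sigma_n\|K\|^2}{1-\mu}\quad(n\ge1),\qquad\tau_1=\tau_2. \tag{4.5}$$

From $t_n^2=t_{n-1}^2+t_n$ we get $S_N=\rho t_{N-1}^2$ and $\sigma_N/S_N=1/t_{N-1}$. These are the coefficients used in [16], in agreement with Remark 2.2.

**Corollary 4.3.** *Let Assumption 1.1 hold, let $K\ne0$, and let $g$ or $h$ be $\gamma$-strongly convex with $\gamma>0$. Then (4.2) holds for the step sizes (4.5) whenever*

$$0<\rho<\frac{(\psi-1)(1-\mu)\gamma}{\|K\|^2}. \tag{4.6}$$

*Proof.* We have $\frac12<t_{n+1}-t_n<\frac12+\frac1{8t_n}$, so $t_n\to\infty$ and $t_{n+1}-t_n\to\frac12$. The limits in (4.1) are therefore $s=\rho/2$ and $b=s\|K\|^2/(1-\mu)>s\|K\|^2$. The upper bound on $b$ is exactly (4.6). □

**Remark 4.4.** Corollary 4.3 contains [16, Theorem 4.6]. That theorem assumes, for a specified index $n_0\ge1$,

$$0<\rho\le\frac{(1-\mu)\gamma}{2\|K\|^2\pi(n_0)},\qquad\text{where}\quad\pi(n)=\frac{(t_{n+1}-t_{n-1})\,t_n}{\psi t_{n-1}-t_n}.$$

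This presupposes $K\neq0$ and $\psi t_{n_0-1}>t_{n_0}$. Since $t_{n+1}-t_{n-1}>1$ and $\psi t_{n-1}-t_n<(\psi-1)t_n$, we have $\pi(n_0)>1/(\psi-1)$. The upper limit for $\rho$ in [16] is thus less than half of that in (4.6).

The bounds $C_1/(N+1)^2$ and $2C_1/(\nu(N+1)^2)$ stated there follow from (4.2) by adjusting the constant and the index as in Remark 3.4. The bound $\|\bar x-z_{N+2}\|\le\sqrt{2C_1/C_2}/(N+2)$ then holds with $C_2=2C_1/C^2$. As in [16], the constants depend on finitely many initial iterates.

## 5 Conclusions

Both convergence rate theorems of [16] follow from the single inequality (3.3). Summing it gives the $\mathcal O(1/N)$ rate for fixed step sizes with $\tau(\sigma\|K\|^2+2L)\le\psi$. Adding a multiple of (4.4) before summing gives the $\mathcal O(1/N^2)$ rate under quadratic growth of the Lagrangian gap, for every schedule satisfying (4.1). The second argument relies on convergence of the step size increments. We have not examined whether it can be adapted to the linesearch and adaptive rules of [4, 11, 12, 13].
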